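# No-regret Learning Reaches Equilibrium in Large First-price Auction Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on learning to bid in first-price auctions often assumes that the highest competing bid is *iid*, on the grounds that the market has many bidders. We ask whether this survives when those bidders are learning too. In small markets, bidders with no regret can sustain collusive prices. We prove that in large markets low regret alone forces equilibrium outcomes, whatever the algorithms and the feedback. Here "large" means that each bidder's share is at most a small number $\sigma$. The expected number of bids per auction may stay bounded.

For arbitrary independent private values and total regret $\rho$ per round, the revenue and all payoffs are within $O(\sqrt{\rho+\sigma})$ of those of the truthful second-price auction. The dependence on $\sigma$ is optimal. If regret is also small on ranges of values and the equilibrium bid is Lipschitz, the prices track an explicit *iid* sequence.

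For strictly affiliated signals, which allow pure common values, ordinary regret forces all bids toward the Milgrom–Weber equilibrium. In symmetric markets the convergence is exact once the number of bidders exceeds a constant. Finally, we show that with two or more identical items per auction, no-regret collusion survives in arbitrarily large markets.

## 1 Introduction

Display advertising is now sold mainly through first-price auctions, and the bids are placed by algorithms. Since a winner pays her own bid, each algorithm must learn how far below its value to bid.

There are two theories of this problem. Equilibrium analysis predicts the behavior of the whole market, but assumes that bidders know one another's value distributions and strategies. Online learning drops that knowledge, but usually studies one bidder against an exogenous market.

Han, Zhou and Weissman [HZW] proved a basic result of the second kind. If the highest other bid (HOB) is *iid*, a bidder who sees only winning bids can achieve $\widetilde O(\sqrt T)$ regret against an oracle who knows the HOB distribution. They motivate the *iid* assumption by a large population of bidders whose behavior is static on average, and they list strategically generated HOBs as an open direction.

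A population of learners, however, need not be static. All its members react to the same prices, so their adjustments need not average out. If every bidder minimizes regret in her own way, does the market settle down, and at which prices? This paper answers the question for markets in which no bidder is large.

### 1.1 Key Challenge

In general, no-regret play approaches only the set of coarse correlated equilibria, which in first-price auctions can be far from the Nash prediction. Two bidders with equal values can have no regret while paying a $1-2/e$ fraction of the competitive price [FLN]. Collusive outcomes also exist with private values [AB]. In these examples the bids move up and down together, so no fixed policy can exploit the cheap rounds.

Having many bidders does not remove the difficulty in an obvious way. An exchange may serve thousands of campaigns while only two or three want any given impression. Margins then stay large, each bid matters for the outcome, and coordinated fluctuations remain possible.

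### 1.2 Our Approach and Results

#### 1.2.1 Independent private values

We start from two observations.

1. *A bidder who always bids the $q$-quantile of the price wins at least a fraction $q$ of the auctions, however the others coordinate.*
2. *Suppose each value is matched to the price of the same rank. In a large market, the profits from these unilateral deviations add up to the optimal welfare minus the revenue.*

The latter quantity is the most that the bidders can jointly earn. So if they have no regret, the matched bids must be nearly best responses, and this determines the price distribution. We obtain revenue equivalence for arbitrary learners and arbitrary asymmetric distributions (Theorem 1). A weighted version of the argument controls individual rounds (Theorem 2). It yields an approximate form of the *iid* model of [HZW] as a conclusion (Corollary 1).

#### 1.2.2 Affiliated and common values

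Impressions also have a hidden quality, which correlates a bidder's value with her HOB. This makes convergence stronger.

3. *With a hidden quality, any departure from equilibrium strictly increases the sum of the seller's revenue and the profit available from equilibrium bidding.*

Ordinary regret then controls every bid (Theorem 3). In a sufficiently large symmetric market there is no residual error: every collection of no-regret algorithms converges to the Bayes–Nash equilibrium of the finite auction.

### 1.3 Related Work

Regret bounds for a single bidder are known for stochastic HOBs [HZW] and adversarial HOBs [HZFOW, KSS]. Mean-field models of ad exchanges build stationary competition into the solution concept [IJS, BBW].

Most convergence results for first-price auctions concern particular algorithms. Mean-based learners have been analyzed for two bidders with uniform values [FGLMS] and for fixed values [DHLZ]. Recent work treats gradient methods [AZL, BDBAPS], including global convergence when all bidders share one strategy [BHH].

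The closest work is by Ahunbay and Bichler [AB]. They prove uniqueness of the Bayesian coarse correlated equilibrium for *iid* values with a strictly concave CDF, among outcomes supported on symmetric strategies. They also give counterexamples without concavity. Theorem 2 uses their idea of weighting the regrets of different values to obtain a distance from equilibrium. Theorem 1 needs no symmetry and no shape condition. We know of no earlier theorem showing that arbitrary no-regret bidders converge under affiliated or common values.

Adding deviation payoffs to revenue is the smoothness method [ST, HST], which guarantees a $1-1/e$ fraction of the optimal welfare. Stronger large-market welfare results [FILRS] let the supply grow. The analogue of our conclusion for nonatomic routing is due to [BEL]. The limiting market is a Poisson game [My], and a limit of many small bidders also appears in the worst case of [JL]. The equilibrium under affiliation is that of Milgrom and Weber [MW].

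## 2 Problem Formulation and Main Results

### 2.1 Notation

We write $a_+=\max\{a,0\}$ and $\mathbb 1(\cdot)$ for an indicator. For distributions on $[0,1]$, the Wasserstein distance $\mathsf W_1$ is the $L^1$ distance between their quantile functions. All functions are measurable.

### 2.2 Problem Setup

There are $n$ bidders and $T$ rounds. In round $t$, bidder $i$ sees a type $x_{i,t}\in[0,1]$. Type zero means that she is uninterested and stays out. Otherwise she bids in $[0,1]$ or stays out. Staying out is recorded as a bid of zero and never wins.

Her bid is $b_{i,t}=f_{i,t}(x_{i,t})$, where $f_{i,t}$ is determined by a $\sigma$-field $\mathcal F_{t-1}$ containing the whole past and all random seeds. Seeds may be shared. The types and values of round $t$ are independent of $\mathcal F_{t-1}$.

A highest bidder wins, with ties broken arbitrarily, and pays the price $B_t=\max_j b_{j,t}$. Bidder $i$ has value $v_{i,t}\in[0,1]$, payoff $r_{i,t}=(v_{i,t}-b_{i,t})\mathbb 1(i\text{ wins})$, and HOB $m_{i,t}=\max_{j\ne i}b_{j,t}$. For a policy $f:[0,1]\to[0,1]$ and $\theta\in[0,1]$, let

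$$R_i(f,\theta)=\sum_{t=1}^T\mathbb E\Big[\mathbb 1(0<x_{i,t}\le\theta)\Big((v_{i,t}-f(x_{i,t}))\mathbb 1(f(x_{i,t})\ge m_{i,t})-r_{i,t}\Big)\Big].$$

The ordinary regret is $R_i=\sup_fR_i(f,1)$. We use two market totals:

$$\rho=\frac1T\sum_i(R_i)_+,\qquad \rho^{\rm int}=\frac1T\sum_i\sup_{f,\theta}R_i(f,\theta).$$

The second, the *interim* regret, is small whenever each type separately has small regret, as in [HST, AB]. Let $u_i$, $\mathrm{Rev}$ and $\mathrm{Wel}=\mathrm{Rev}+\sum_iu_i$ be the expected payoff, revenue and welfare per round. Let $\mathrm{OPT}=\mathbb E\max_i v_{i,t}$, where uninterested bidders have value zero.

**Independent private values.** Here $v_{i,t}=x_{i,t}\sim F_i$, independently across bidders, for arbitrary CDFs $F_i$. Let $\sigma$ be the largest probability that a given bidder has the highest value and that this value is positive, with ties broken uniformly. Thus $\sigma$ is the largest market share in the truthful second-price auction. Denote that auction's payoffs and revenue by $u_i^{\rm SP}$ and $\mathrm{Rev}^{\rm SP}$.

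For $x\in[0,1]$, put

$$\Lambda(x)=\sum_i(1-F_i(x)),\qquad \widetilde F(x)=e^{-\Lambda(x)}.$$

Let $\nu$ be the quantile function of the CDF $\widetilde F$. Define $W^\star$ as the distribution with quantile function

$$p^\star(q)=\frac1q\int_0^q\nu(r)\,dr.$$

If the $F_i$ have no atoms in $(0,1]$, then $W^\star$ is the law of $\beta(\widetilde V)$, where $\widetilde V\sim\widetilde F$ and

$$\beta(x)=x-\frac1{\widetilde F(x)}\int_0^x\widetilde F(y)\,dy.\tag{1}$$

This is the classical equilibrium formula for a Poisson number of rivals. For example, with two interested bidders on average and uniform values, $\beta(x)=x-(1-e^{-2x})/2$.

**Affiliated and common values.** In each round a hidden quality $s\in[0,1]$ is drawn from a distribution $\pi$ that is not a point mass. Given $s$, the types are independent. Bidder $i$'s type has density $a_i(x)\lambda(x,s)$ on $(0,1]$, with the remaining mass at zero, where $a_i\ge0$ and $\sum_ia_i\equiv1$. An interested bidder of type $x$ has value $v(x,s)$. We assume that on $[0,1]^2$:

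- $\lambda$ is positive and $C^2$, with $\partial_s\lambda>0$ and $\partial_x\partial_s\log\lambda>0$;
- $v$ is continuous, takes values in $(0,1]$, and is nondecreasing in both arguments.

The first condition is strict affiliation: both interest itself and higher types are good news about quality. The second allows private values as well as pure common values. In this model we set $\sigma=\max_{i,s}\int_0^1a_i(x)\lambda(x,s)\,dx$.

Put $\Lambda(x,s)=\int_x^1\lambda(y,s)\,dy$ and $k=\lambda e^{-\Lambda}=\partial_xe^{-\Lambda}$. Define $\beta$ by $\beta(0)=0$ and the linear differential equation

$$\int\big[\lambda(x,s)(v(x,s)-\beta(x))-\beta'(x)\big]k(x,s)\,\pi(ds)=0.\tag{2}$$

The market is *symmetric* if $a_i\equiv1/n$. With $G_n=1-\Lambda/n$, its Milgrom–Weber bid function is given by $\beta_n(0)=0$ and

$$\int\Big[\frac{n-1}{n}\frac{\lambda}{G_n}(v-\beta_n)-\beta_n'\Big]\lambda G_n^{\,n-1}\,\pi(ds)=0.\tag{3}$$

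### 2.3 Main Results

**Theorem 1 (Revenue equivalence for learners).** *Under independent private values, suppose $\varepsilon=\rho+\sigma\le1$. Let $\overline W$ be the law of the price in a uniformly random round. Then*

$$\mathsf W_1(\overline W,W^\star)\le9\sqrt\varepsilon,\qquad \sum_i|u_i-u_i^{\rm SP}|\le14\sqrt\varepsilon,\qquad|\mathrm{Rev}-\mathrm{Rev}^{\rm SP}|\le15\sqrt\varepsilon,$$

*and $\mathrm{OPT}-\mathrm{Wel}\le\varepsilon$.*

The rate $\sqrt\sigma$ for revenue cannot be improved (Theorem 4). The next result passes from averages to individual rounds.

**Theorem 2 (Prices become nearly iid).** *Under independent private values, suppose that the $F_i$ have no atoms in $(0,1]$ and that $\beta$ in (1) is $L$-Lipschitz, with $L\ge1$. Let $V_t=\max_iv_{i,t}$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\big(B_t-\beta(V_t)\big)^2\le8L(\rho^{\rm int}+2\sigma).$$

When densities exist, $\beta'=(x-\beta)\sum_iF_i'$, so one may take $L=\max\{1,\sup\sum_iF_i'\}$.

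**Theorem 3 (Convergence under affiliated and common values).** *There are constants $C$ and $n_0$, depending only on $(\pi,\lambda,v)$, with the following properties.*

*(a) In every market,*
$$\frac1T\sum_{t=1}^T\sum_{i=1}^n\mathbb E\,|b_{i,t}-\beta(x_{i,t})|\le C\sqrt{\rho+\sigma}.$$

*(b) In a symmetric market with $n\ge n_0$, the policy $\beta_n$ is a Bayes–Nash equilibrium, and*
$$\frac1T\sum_{t=1}^T\sum_{i=1}^n\mathbb E\,|b_{i,t}-\beta_n(x_{i,t})|\le C\sqrt\rho.$$

*Both bounds still hold if $\rho$ counts only the regret against the single policy $\beta$, respectively $\beta_n$.*

In (b), sublinear regret therefore puts the bids near equilibrium in all but a vanishing fraction of rounds. Taking $T=1$ with a shared seed shows that $\beta_n$ is the only coarse correlated equilibrium, up to null sets.

### 2.4 Organization

Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3. Section 5 treats censored feedback and lower bounds. The lemmas are proved in the appendices.

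## 3 Learning in Large Markets with Independent Private Values

Write $F=\prod_iF_i$ and $F_{-i}=\prod_{j\ne i}F_j$. The size of the market enters only through the following estimate.

**Lemma 1.** *For every $x\in[0,1]$ and every $i$, both $F_{-i}(x)$ and $\widetilde F(x)$ lie in $[F(x),F(x)+\sigma]$.*

### 3.1 Main Idea: Matching Quantiles

Let $p$ be the quantile function of $\overline W$. We compare each bidder with a policy in which the value $\nu(q)$ bids $p(q)$. Such a bid wins with probability at least $q$. Values of rank $q$ occur with total intensity $dq/q$, so the two factors of $q$ cancel.

The next lemma says that if these bids are nearly optimal, then $p$ is nearly $p^\star$.

**Lemma 2.** *Let $\nu,p:(0,1]\to[0,1]$ be nondecreasing. Suppose $g$ satisfies*

$$g(q)\ge z(\nu(q)-p(z))-q(\nu(q)-p(q))\qquad\text{for all }q,z\in(0,1],\tag{4}$$

*and $\int_0^1g(q)\,dq/q\le\varepsilon\le1$. Then $\int_0^1|p-p^\star|\le9\sqrt\varepsilon$.*

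*Proof of Theorem 1.* Let $U(x)=\sup_{b\in[0,1]}(x-b)\overline W(b)$, where $\overline W$ also denotes the CDF. Then $U\ge0$ and $U(0)=0$. Since $m_{i,t}\le B_t$ and $m_{i,t}$ is independent of $v_{i,t}$,

$$d_i:=\int U\,dF_i-u_i\le R_i/T.\tag{5}$$

Define $g(q)=U(\nu(q))-q(\nu(q)-p(q))$. Because $\overline W(p(z))\ge z$ and $U\ge0$, we have $U(x)\ge z(x-p(z))$ for all $x$ and $z$. Hence (4) holds, and in particular $g\ge0$.

For $x\ge0$, the set $\{q:\nu(q)>x\}=(\widetilde F(x),1]$ has measure $\Lambda(x)$ under $dq/q$. So on $(0,1]$, the image of $dq/q$ under $\nu$ is $\sum_idF_i$. Using $\int_0^1p=\mathrm{Rev}$, we obtain

$$\int_0^1g(q)\frac{dq}q=\sum_i\int U\,dF_i+\mathrm{Rev}-\int_0^1\nu=\sum_id_i+\mathrm{Wel}-\int_0^1\nu.\tag{6}$$

Lemma 1 gives $\int_0^1\nu=\int_0^1(1-\widetilde F)\ge\mathrm{OPT}-\sigma$. Combining this with (5) and (6),

$$(\mathrm{OPT}-\mathrm{Wel})+\int_0^1g(q)\frac{dq}q\le\varepsilon.$$

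Both terms are nonnegative. This proves the welfare bound, and Lemma 2 proves the bound on $\mathsf W_1$.

We now compare payoffs in three steps. First, (6) implies $\sum_id_i\ge-\sigma$. Therefore

$$\sum_i|d_i|=2\sum_i(d_i)_+-\sum_id_i\le2\varepsilon.$$

Second, let $U^\star(x)=\int_0^x\widetilde F$, so that $U^\star(\nu(q))=q(\nu(q)-p^\star(q))$. Then

$$\sum_i\int|U-U^\star|\,dF_i=\int_0^1\big|g(q)-q(p(q)-p^\star(q))\big|\frac{dq}q\le\varepsilon+9\sqrt\varepsilon.$$

Third, $\int U^\star dF_i=\int_0^1(1-F_i)\widetilde F$ and $u_i^{\rm SP}=\int_0^1(1-F_i)F_{-i}$. Both $\widetilde F$ and $F_{-i}$ are at most $e^{1-\Lambda}$. By Lemma 1, pointwise,

$$\sum_i(1-F_i)|\widetilde F-F_{-i}|\le\Lambda\min\{\sigma,e^{1-\Lambda}\}\le\sqrt\sigma\,\Lambda e^{(1-\Lambda)/2}\le2\sqrt\sigma.$$

The three errors add up to at most $14\sqrt\varepsilon$. The revenue bound follows from

$$\mathrm{Rev}-\mathrm{Rev}^{\rm SP}=\mathrm{Wel}-\mathrm{OPT}-\sum_i(u_i-u_i^{\rm SP}).\qquad\square$$

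### 3.2 From Averages to Individual Rounds

Theorem 1 leaves room for price cycles that have the correct overall distribution. We exclude them by giving more weight to the regret of low values.

*Proof of Theorem 2.* Let $\chi(x)=1/(1+x)$. On $[0,1]$ this function is an average of indicators $\mathbb 1(x\le\theta)$. So the total $\chi$-weighted regret against $\beta$ is at most $T\rho^{\rm int}$.

From (1), $d\beta=(x-\beta)\sum_idF_i$ on $(0,1]$. Define

$$\Omega(b)=\int_0^1\chi(x)\mathbb 1(b\le\beta(x))\,d\beta(x).$$

In round $t$, the weighted payoffs of the deviations to $\beta$ add up to

$$\sum_i\int\chi(x)(x-\beta(x))\,\mathbb P(m_{i,t}\le\beta(x))\,dF_i(x)\ge\mathbb E\,\Omega(B_t).$$

The function $\chi(x)(x-b)=1-\frac{1+b}{1+x}$ increases in $x$. Hence the actual weighted payoffs add up to at most $\chi(V_t)(V_t-B_t)$. This also holds when the item is unsold. With $\Gamma(x,b)=\Omega(b)+\chi(x)(b-x)$, we conclude that

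$$\frac1T\sum_t\mathbb E\,\Gamma(V_t,B_t)\le\rho^{\rm int}.\tag{7}$$

For almost every $b<\beta(1)$ we have $\partial_b\Gamma(x,b)=\chi(x)-\chi(y)$, where $\beta(y)=b$. For $b>\beta(1)$ the derivative is $\chi(x)\ge1/2$. Since $|\chi'|\ge1/4$, in both cases it has the sign of $b-\beta(x)$ and magnitude at least $|b-\beta(x)|/(4L)$. Therefore

$$\Gamma(x,b)\ge\psi(x)+\frac{(b-\beta(x))^2}{8L},\qquad\psi(x):=\Gamma(x,\beta(x)).\tag{8}$$

It remains to bound $\mathbb E\psi(V_t)$ from below. For $\widetilde V\sim\widetilde F$,

$$\mathbb E\,\Omega(\beta(\widetilde V))\ge\int\chi\widetilde F\,d\beta=\int\chi(x)(x-\beta(x))\,d\widetilde F(x),$$

so $\mathbb E\psi(\widetilde V)\ge0$. By (8), $\psi=\min_b\Gamma(\cdot,b)$ is nonincreasing, and its values lie in $[-1,1]$. Lemma 1 and integration by parts give $\mathbb E\psi(V_t)\ge-2\sigma$. Together with (7) and (8), this proves the theorem. $\square$

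### 3.3 Application to the iid Model

The oracle of [HZW] knows the distribution of the HOB in each round. Accordingly, let $R_i^{\rm dyn}$ be bidder $i$'s expected regret against an oracle who, in every round, best responds to the conditional law of $m_{i,t}$ given $\mathcal F_{t-1}$.

**Corollary 1.** *In Theorem 2, let $\delta=8L(\rho^{\rm int}+2\sigma)$ and suppose $F_i(0)\ge1/2$. The sequence $m^\star_{i,t}=\beta(\max_{j\ne i}v_{j,t})$ is iid and independent of bidder $i$'s values, and*

$$\frac1T\sum_t\mathbb E(m_{i,t}-m_{i,t}^\star)^2\le2\delta,\qquad R_i^{\rm dyn}\le R_i+6(1-F_i(0))\,\delta^{1/3}T.$$

*Proof.* The event $\{v_{i,t}=0\}$ is independent of $(m_{i,t},m^\star_{i,t})$. On it, this pair equals $(B_t,\beta(V_t))$. This gives the first bound.

Let $h=\delta^{1/3}$ and $\zeta_t=\mathbb P(|m_{i,t}-m^\star_{i,t}|>h\mid\mathcal F_{t-1})$. By Markov's inequality, $\mathbb E\zeta_t$ averages at most $2h$. For a value $x>0$, let $b^\circ$ be a best response to the law of $m^\star_{i,t}$, with payoff $U^\circ$. The oracle earns at most $U^\circ+h+\zeta_t$. The fixed bid $\min\{x,b^\circ+h\}$ earns at least $U^\circ-h-\zeta_t$. Summing over rounds and integrating over $x$ gives the second bound. $\square$

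## 4 Learning in Large Markets with Affiliated and Common Values

In this section and its appendix proofs, constants depend only on $(\pi,\lambda,v)$. Let $\bar\lambda=\max\lambda$.

**Lemma 3.** *We have $\beta'>0$ on $[0,1]$ and $\beta(1)<1$. Moreover, $\|\beta_n-\beta\|_\infty+\|\beta_n'-\beta'\|_\infty=O(1/n)$. For large $n$, $\beta_n$ is a Bayes–Nash equilibrium of the symmetric market.*

### 4.1 Main Idea: One Price Level at a Time

Fix $x$ and consider the price level $\beta(x)$. Let $\phi(y)\in[0,1]$ be the fraction of bidders of type $y$ who bid above this level. In equilibrium, $\phi$ is the step function $e_x(y)=\mathbb 1(y>x)$.

Given $s$, the chance that nobody bids above the level is about $\exp(-\int\phi(y)\lambda(y,s)\,dy)$. Raising this chance helps a type $x$ who deviates to $\beta(x)$, and it lowers the seller's revenue. The net coefficient is

$$c(x,s)=\lambda(x,s)(v(x,s)-\beta(x))-\beta'(x).$$

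This leads to the functional

$$\Phi_x(\phi)=\int c(x,s)\exp\Big(-\int_0^1\phi(y)\lambda(y,s)\,dy\Big)\pi(ds).$$

We measure the distance from equilibrium by

$$d_x(\phi)=\int_0^1|\phi(y)-e_x(y)|\,|y-x|\,dy\ \ge\ \tfrac14\|\phi-e_x\|_1^2.\tag{9}$$

The inequality holds because, for a given $L^1$ mass, the integral is smallest when that mass fills an interval centered at $x$.

The coefficient $c(x,\cdot)$ changes sign, so $\Phi_x$ need not be convex. Affiliation nevertheless makes the equilibrium its global minimizer.

**Lemma 4.** *There is $c_0>0$ such that $\Phi_x(\phi)\ge\Phi_x(e_x)+c_0d_x(\phi)$ for all $x\in[0,1]$ and all $\phi:[0,1]\to[0,1]$.*

For a finite symmetric market we need the exact counterpart. For $z\in[0,\bar\lambda]^n$, put

$$\psi_n(z,s)=\lambda(x,s)(v(x,s)-\beta_n(x))\,\frac1n\sum_i\prod_{j\ne i}\Big(1-\frac{z_j}n\Big)-\beta_n'(x)\prod_j\Big(1-\frac{z_j}n\Big).$$

Let $\Phi_{x,n}(\phi_1,\dots,\phi_n)=\int\psi_n(z(s),s)\,\pi(ds)$, where $z_j(s)=\int_0^1\phi_j(y)\lambda(y,s)\,dy$.

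**Lemma 5.** *There is $n_0$ such that for all $n\ge n_0$, all $x$, and all $\phi_1,\dots,\phi_n:[0,1]\to[0,1]$ with average $\phi$,*

$$\Phi_{x,n}(\phi_1,\dots,\phi_n)\ge\Phi_{x,n}(e_x,\dots,e_x)+\frac{c_0}2d_x(\phi).$$

### 4.2 Analysis of the Market

*Proof of Theorem 3.* Write $\gamma=\beta$ in part (a) and $\gamma=\beta_n$ in part (b). The left sides in the theorem are at most $\bar\lambda$. We may therefore assume $\rho\le1$ and, in (a), $\sigma\le1/2$.

**Step 1: an identity for the regret.** Fix $t$ and condition on $\mathcal F_{t-1}$. Write $\mathbb E_t$ for the conditional expectation and $\mathrm{Wel}_t$ for the conditional expected welfare. Define

$$\phi_{j,b}(y)=\mathbb 1(f_{j,t}(y)>b),\qquad\phi_b=\sum_ja_j\phi_{j,b},\qquad w_j(b,s)=\int_0^1a_j(y)\phi_{j,b}(y)\lambda(y,s)\,dy.$$

Given $s$, the price has CDF $W(b,s)=\prod_j(1-w_j)$, and bidder $i$'s HOB has CDF $H_i(b,s)=\prod_{j\ne i}(1-w_j)$. A change of variables gives

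$$\mathbb E_tB_t=\gamma(1)-\int_0^1\!\!\int\gamma'(x)W(\gamma(x),s)\,\pi(ds)\,dx+\mathbb E_t(B_t-\gamma(1))_+.$$

The bidders jointly earn $\mathrm{Wel}_t-\mathbb E_tB_t$. Hence their total conditional regret against $\gamma$ in this round is

$$\Delta_t=\int_0^1\Psi(x)\,dx+\gamma(1)-\mathrm{Wel}_t+\mathbb E_t(B_t-\gamma(1))_+,\tag{10}$$

where

$$\Psi(x)=\int\Big[\lambda(x,s)(v(x,s)-\gamma(x))\sum_ia_i(x)H_i(\gamma(x),s)-\gamma'(x)W(\gamma(x),s)\Big]\pi(ds).$$

By definition, $\frac1T\sum_t\mathbb E\Delta_t\le\rho$. This is the only use of regret in the proof.

**Step 2: a lower bound.** In case (a), Lemma 6 in Appendix A gives $\Psi(x)\ge\Phi_x(\phi_{\beta(x)})-\bar\lambda\sigma$. Since $k=\partial_xe^{-\Lambda}$,

$$\int_0^1\Phi_x(e_x)\,dx=\int\!\!\int_0^1\big[vk-\partial_x(\beta e^{-\Lambda})\big]dx\,\pi(ds)=\int\!\!\int_0^1vk\,dx\,\pi(ds)-\beta(1).$$

By Lemma 6, the conditional CDF of the highest type is within $\sigma$ of $e^{-\Lambda(\cdot,s)}$. The function $x\mapsto v(x,s)\mathbb 1(x>0)$ is nondecreasing with values in $[0,1]$. So the last double integral is at least $\mathrm{OPT}-\sigma$.

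In case (b), $\Psi(x)=\Phi_{x,n}(\phi_{1,\gamma(x)},\dots,\phi_{n,\gamma(x)})$ exactly. The highest type has conditional CDF $G_n^n$ and density $\lambda G_n^{n-1}$. The same calculation gives

$$\int_0^1\Phi_{x,n}(e_x,\dots,e_x)\,dx=\mathrm{OPT}-\beta_n(1).$$

Now apply Lemma 4 or Lemma 5 in (10), and use $\mathrm{Wel}_t\le\mathrm{OPT}$. We obtain

$$\frac{c_0}2\int_0^1d_x(\phi_{\gamma(x)})\,dx+\mathbb E_t(B_t-\gamma(1))_+\le\Delta_t+\begin{cases}(\bar\lambda+1)\sigma&\text{in (a)},\\0&\text{in (b)}.\end{cases}\tag{11}$$

**Step 3: from price levels to bids.** Writing each absolute difference as an integral over levels,

$$\sum_i\mathbb E_t|b_{i,t}-\gamma(x_{i,t})|\le\bar\lambda\int_0^1\big\|\phi_b-\mathbb 1(\gamma(\cdot)>b)\big\|_1\,db.$$

By (9), the levels $b\le\gamma(1)$ contribute at most $2\|\gamma'\|_\infty\int_0^1d_x(\phi_{\gamma(x)})^{1/2}dx$ to the integral. For $b>\gamma(1)$, the conditional probability that $B_t>b$ is at least

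$$1-e^{-\|\phi_b\|_1\min\lambda}\ge(1-e^{-\min\lambda})\|\phi_b\|_1.$$

These levels therefore contribute $O(\mathbb E_t(B_t-\gamma(1))_+)$. Taking expectations, averaging over $t$, and applying Jensen's inequality with (11) proves both bounds. The equilibrium claim is part of Lemma 3. $\square$

## 5 Extensions and Discussions

### 5.1 Censored Feedback

Our hypotheses can be met, against arbitrary competitors, when only winning bids are announced.

Consider private values with $F_i(0)\ge1/2$. Whenever bidder $i$ is uninterested, the winning bid is her HOB. For each value $x$, let her run exponential weights with a private seed. The options are staying out and the bids in $\{1/T,\dots,1\}\cap[0,x]$. In round $t$, bid $b$ is credited with

$$(x-b)\mathbb 1(b>B_t)\mathbb 1(v_{i,t}=0).$$

With $N$ options and rewards in $[0,1]$, exponential weights has regret at most $\sqrt{(T/2)\log N}$ on every sequence [CL, Theorem 2.2]. The event $\{v_{i,t}=0\}$ is independent of her current weights and of $m_{i,t}$. Taking expectations, dividing by $F_i(0)$, and paying $1/T$ per round for rounding gives

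$$\sup_{f,\theta}R_i(f,\theta)\le(1-F_i(0))\big(1+\sqrt{2T\log(T+1)}\big).$$

If all bidders do this, then $\rho\le\rho^{\rm int}=O(\Lambda(0)\sqrt{\log T/T})$. Here $\Lambda(0)$ is the mean number of interested bidders, so the rate has no further dependence on $n$.

In the affiliated model it is enough to observe one's realized payoff. Let $\gamma$ be the policy in Theorem 3. Since $\gamma'$ is bounded below, perturbing $\gamma$ uniformly by $h$ changes the outcome only on a set of types of measure $O(h)$, for every quality and HOB. Split the types into $M$ intervals and run Exp3 [ACFS] on $M$ equally spaced bids in each. The regret against $\gamma$ is $O(T/M+M\sqrt{T\log M})$, which is $\widetilde O(T^{3/4})$ for $M=\lceil T^{1/4}\rceil$.

### 5.2 Impossibility Results

Consider a pay-as-bid auction of $K$ identical items to unit-demand bidders, with uniform tie-breaking. Regret is defined as before, with the $K$-th highest other bid in place of the HOB.

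**Theorem 4.** *Let each of $n$ bidders independently have value $1$ with probability $\mu/n$, and value $0$ otherwise. There is play with $\rho^{\rm int}=0$ whose revenue falls short of the truthful Vickrey revenue by the following amounts.*

*(a) For $K=1$ and $\mu=1$, the shortfall is $(1+o(1))/(4e\sqrt n)$ as $n\to\infty$.*

*(b) For each $K\ge2$ and a suitable $\mu$, the shortfall is at least a constant $c_K>0$ for all large $n$.*

Since $\sigma\le1/n$ in (a), the square root in Theorem 1 is necessary. Part (b) shows that small market shares do not prevent collusion when several items are sold together.

*Proof.* We adapt the construction of [FLN]. Let $N$ be the number of interested bidders and $X=\mathbb E\min\{N,K\}$. Let $y$ be the probability that a given bidder has fewer than $K$ interested rivals. In the Vickrey auction, an interested bidder earns $y$.

Fix $u\in[y,1)$. In each round, all interested bidders submit a common random bid $Z$, where

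$$\mathbb P(Z\le b)=\frac{u/(1-b)-y}{1-y},\qquad0\le b\le1-u.$$

A fixed bid $b$ earns at most $(1-b)(y+(1-y)\mathbb P(Z\le b))\le u$. An interested bidder actually earns

$$u'=\frac X\mu\,\mathbb E(1-Z)=\frac{X}{\mu(1-y)}\Big(u-y+u\log\frac1u\Big).$$

If $u'\ge u$, there is no regret. The allocation is efficient, so the revenue shortfall is $\mu(u'-y)$.

For (a), we have $y=e^{-1}(1+\frac1{2n})+O(n^{-2})$ and $\frac X{1-y}=1+\frac1{(e-1)n}+O(n^{-2})$. Take $u=e^{-1}(1+\frac1{4\sqrt n})$. Then $u\log(1/u)=e^{-1}(1-\frac1{32n})+O(n^{-3/2})$, and hence

$$u'-u=\frac1{en}\Big(\frac1{e-1}-\frac{17}{32}\Big)+O(n^{-3/2}).$$

This is positive for large $n$, and $u'-y\sim1/(4e\sqrt n)$.

For (b), choose $\mu$ so large that $\mathbb P(\mathrm{Poisson}(\mu)<K)<e^{-\mu/K}$, which is possible because $K\ge2$. Take $u=e^{-\mu/K}$. For large $n$, $u-y$ is bounded below by a positive constant. Since $X\ge K(1-y)$, we get $u'\ge(K/\mu)\,u\log(1/u)=u$. $\square$

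### 5.3 Concluding Remarks and Open Problems

In large single-item markets, low regret is enough to recover the predictions of equilibrium analysis. Stationary competition can then be derived approximately from individual learning.

Three questions remain. First, the threshold $n_0$ in Theorem 3 depends on the strength of affiliation, and we have not computed it for specific models. Second, our bounds do not cover markets with a few dominant bidders and a competitive fringe. Third, budgets make a bidder's effective values depend on past play, and it is open whether a similar theorem holds in that case.

## Appendix A. Auxiliary Lemmas

**Lemma 6.** *Let $0\le w_j\le\sigma\le1/2$ and $\mu=\sum_jw_j$. Then*

$$e^{-\mu}-\sigma\le\prod_j(1-w_j)\le e^{-\mu},\qquad\Big|\prod_{j\ne i}(1-w_j)-e^{-\mu}\Big|\le\sigma.$$

*Proof.* We have $-(1+\sigma)w_j\le\log(1-w_j)\le-w_j$ and $e^{-(1+\sigma)\mu}\ge e^{-\mu}-\sigma\mu e^{-\mu}\ge e^{-\mu}-\sigma$. Deleting one factor raises the product by at most $\sigma$. $\square$

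We also use the following single-crossing fact. Suppose $h\le0$ to the left of $s_0$, $h\ge0$ to the right of $s_0$, and $\int h\,dP=0$. Then

$$\int h\ell\,dP=\int h\,(\ell-\ell(s_0))\,dP,\tag{12}$$

and the integrand on the right is nonnegative whenever $\ell$ is nondecreasing.

## Appendix B. Proof of Main Lemmas

### B.1 Proof of Lemma 1

The case $\sigma=0$ is trivial. To remove atoms, take independent uniform variables $\xi_i$ on $[0,1]$ and put

$$Y_i=v_i+\sum_j\big[F_j(v_i-)+\xi_i(F_j(v_i)-F_j(v_i-))\big].$$

The $Y_i$ are independent and have continuous CDFs $\widehat F_i$. They rank the bidders by value, with uniform tie-breaking. Also, $v_i>x$ if and only if $Y_i>y(x):=x+\sum_jF_j(x)$.

Define $\widehat F$ and $\widehat F_{-i}$ as the corresponding products. For $y\ge y(0)$,

$$0\le\widehat F_{-i}(y)-\widehat F(y)=\mathbb P\big(Y_i>y\ge\max_{j\ne i}Y_j\big)\le\sigma.$$

This proves the claim for $F_{-i}$. It also gives $d\widehat F=\sum_i\widehat F_{-i}\,d\widehat F_i\le(\widehat F+\sigma)\sum_id\widehat F_i$. Dividing by $\widehat F+\sigma$ and integrating from $y(x)$ to infinity,

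$$\Lambda(x)\ge\log\frac{1+\sigma}{F(x)+\sigma}.$$

Thus $\widetilde F\le F+\sigma$. Finally, $F\le\widetilde F$ because $F_i\le e^{-(1-F_i)}$. $\square$

### B.2 Proof of Lemma 2

Let $D(q)=q(p(q)-p^\star(q))=qp(q)-\int_0^q\nu$. Then $|D(q)|\le q$, and (4) can be written as

$$D(q)-D(z)\le g(q)+\int_q^z(\nu(r)-\nu(q))\,dr.$$

Apply this in both directions and use $g\ge0$. For $z<q$,

$$|D(q)-D(z)|\le g(q)+g(z)+(q-z)(\nu(q)-\nu(z)).\tag{13}$$

Fix an integer $M\ge1$ and $r\in(0,1]$. Let $r_j=r-j/M$ for $0\le j\le J$, where $r_J\in(0,1/M]$. Then $J<M$, $r_j^2-r_{j+1}^2\le2r/M$, and $|D(r_J^2)|\le r/M$. Sum (13) along the points $r_j^2$. The increments of $\nu$ add up to at most one, so

$$|D(r^2)|\le\frac{3r}M+2\sum_{j=0}^Jg(r_j^2).$$

For each $j<M$,

$$\int_{j/M}^1g\big((r-j/M)^2\big)\frac{dr}r\le\int_0^1g(r^2)\frac{dr}r\le\frac\varepsilon2.$$

It follows that

$$\int_0^1|p-p^\star|=2\int_0^1|D(r^2)|\frac{dr}r\le\frac6M+2M\varepsilon.$$

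The choice $M=\lceil\sqrt{3/\varepsilon}\rceil$ gives at most $4\sqrt{3\varepsilon}+2\varepsilon\le9\sqrt\varepsilon$. If $\varepsilon=0$, let $M\to\infty$. $\square$

### B.3 Proof of Lemma 3

First observe that

$$\partial_x\partial_s\log k=\partial_x\partial_s\log\lambda+\partial_s\lambda>0.\tag{14}$$

Equation (2) reads $\beta'=A(\bar v-\beta)$, where

$$A(x)=\frac{\int\lambda k\,d\pi}{\int k\,d\pi}>0,\qquad\bar v(x)=\frac{\int v\lambda k\,d\pi}{\int\lambda k\,d\pi}\in(0,1].$$

By (14), the distributions proportional to $\lambda k\,d\pi$ increase with $x$ in likelihood ratio. So $\bar v$ is nondecreasing. Solving the equation gives

$$\beta(x)\le\bar v(x)\big(1-e^{-\int_0^xA}\big)<\bar v(x).$$

Hence $\beta'>0$ and $\beta(1)<1$.

Equation (3) is also linear, and its coefficients differ from those of (2) by $O(1/n)$ uniformly in $x$. Grönwall's inequality gives the stated estimate. In particular, $\beta_n'>0$ and $\beta_n(1)<1$ for large $n$.

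Suppose the other bidders use $\beta_n$, and type $x$ bids $\beta_n(y)$. Up to a positive factor depending on $x$, the derivative of her payoff in $y$ is

$$\int\lambda(x,s)G_n(y,s)^{n-1}\Big[\frac{n-1}n\frac{\lambda(y,s)}{G_n(y,s)}(v(x,s)-\beta_n(y))-\beta_n'(y)\Big]\pi(ds).$$

At $x=y$ this vanishes by (3). The bracket then crosses zero once, from below, because $\lambda/G_n$ and $v$ increase in $s$ and $\beta_n'>0$.

For $x>y$, we have $v(x,s)\ge v(y,s)$, and $\lambda(x,s)/\lambda(y,s)$ increases in $s$. By (12) the derivative is nonnegative. In the same way it is nonpositive for $x<y$. So $y=x$ is optimal. Bids above $\beta_n(1)$ are worse than $\beta_n(1)$, and staying out is worse than bidding zero. $\square$

### B.4 Proof of Lemma 4

Fix $x$. If $c(x,s)\ge0$, then $v(x,s)>\beta(x)$ because $\beta'(x)>0$. Consequently $c(x,s')>0$ for every $s'>s$. So there is $s_0\in[0,1]$ with $c(x,s)<0$ for $s<s_0$ and $c(x,s)>0$ for $s>s_0$.

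By (2), $\int ck\,d\pi=0$. Therefore

$$\int|c|\,|s-s_0|\,k\,d\pi=\int c\,s\,k\,d\pi.$$

The left side is positive because $\pi$ is not a point mass. The right side is continuous in $x$. By compactness, there is $c_1>0$ such that for all $x$,

$$\int|c(x,s)|\,|s-s_0|\,\pi(ds)\ge c_1.\tag{15}$$

We first replace $\phi$ by a step function, as in the Neyman–Pearson lemma. Choose $\theta\in[0,1]$ with $\int(e_\theta-\phi)(y)\lambda(y,s_0)\,dy=0$. With $\ell_s(y)=\lambda(y,s)/\lambda(y,s_0)$,

$$\Lambda(\theta,s)-\int_0^1\phi(y)\lambda(y,s)\,dy=\int_0^1(e_\theta-\phi)(y)\,\lambda(y,s_0)\,[\ell_s(y)-\ell_s(\theta)]\,dy.$$

The factor $e_\theta-\phi$ is nonpositive below $\theta$ and nonnegative above it. Since $\partial_x\partial_s\log\lambda$ is bounded below by a positive constant, the bracket has the sign of $(s-s_0)(y-\theta)$. Its magnitude is at least a constant times $|s-s_0||y-\theta|$.

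Thus the right side has the sign of $s-s_0$, and magnitude at least a constant times $|s-s_0|\,d_\theta(\phi)$. Both terms on the left lie in $[0,\bar\lambda]$, where the slope of $z\mapsto e^{-z}$ is at most $-e^{-\bar\lambda}$. Since $c(x,s)$ also has the sign of $s-s_0$, (15) yields

$$\Phi_x(\phi)-\Phi_x(e_\theta)\ge c_2\,d_\theta(\phi)\tag{16}$$

for a constant $c_2>0$.

Next we move the step from $\theta$ to $x$. By (2) and (12),

$$\frac d{d\theta}\Phi_x(e_\theta)=\int c(x,s)k(x,s)\Big[\frac{k(\theta,s)}{k(x,s)}-\frac{k(\theta,s_0)}{k(x,s_0)}\Big]\pi(ds).$$

By (14), the bracket has the sign of $(\theta-x)(s-s_0)$ and magnitude at least a constant times $|\theta-x||s-s_0|$. Using (15) and integrating,

$$\Phi_x(e_\theta)-\Phi_x(e_x)\ge c_3(\theta-x)^2\tag{17}$$

for a constant $c_3>0$. Finally, the triangle inequality and (9) give

$$d_x(\phi)\le d_\theta(\phi)+|\theta-x|\,\|\phi-e_\theta\|_1+\tfrac12(\theta-x)^2\le2d_\theta(\phi)+\tfrac32(\theta-x)^2.$$

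Adding (16) and (17) completes the proof. $\square$

### B.5 Proof of Lemma 5

We show that the error of the Poisson approximation is itself $O(d_x(\phi)/n)$. Fix $x$, let $\bar z=\frac1n\sum_jz_j$, and put

$$h(z,s)=\psi_n(z,s)-c(x,s)e^{-\bar z}.$$

Any product of the factors $1-z_j/n$ that omits at most three indices equals $e^{-\bar z}+O(1/n)$. By Lemma 3, $\lambda(v-\beta_n)-\beta_n'=c+O(1/n)$. Differentiating, we obtain uniformly in $(x,s,z)$

$$\partial_jh=O(n^{-2}),\qquad\partial_j^2h=O(n^{-2}),\qquad\partial_j\partial_lh=O(n^{-3})\quad(j\ne l).$$

Expand $h$ around the point $z^\star(s)$ whose coordinates all equal $\Lambda(x,s)$. Note that $\sum_jd_x(\phi_j)=n\,d_x(\phi)$, because $d_x$ is affine on $[0,1]$-valued functions.

By Cauchy–Schwarz and (9), the second-order remainder is at most

$$O(n^{-2})\sum_j(z_j(s)-z_j^\star(s))^2\le O(n^{-2})\sum_jd_x(\phi_j)=O(1/n)\,d_x(\phi).$$

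By symmetry, the first-order term integrates over $s$ to

$$\sum_j\int_0^1(\phi_j-e_x)(y)\,\kappa(y)\,dy,\qquad\kappa(y)=\int\partial_1h(z^\star(s),s)\,\lambda(y,s)\,\pi(ds).$$

At $y=x$, the contribution of $\psi_n$ to $\kappa$ is $-1/n$ times the left side of (3). The other contribution is $1/n$ times the left side of (2). Hence $\kappa(x)=0$. Since $\lambda$ is Lipschitz, $|\kappa(y)|\le O(n^{-2})|y-x|$. The first-order term is therefore also $O(1/n)\,d_x(\phi)$.

Combining these estimates with Lemma 4,

$$\Phi_{x,n}(\phi_1,\dots,\phi_n)-\Phi_{x,n}(e_x,\dots,e_x)\ge\big(c_0-O(1/n)\big)\,d_x(\phi).$$

This proves the lemma for all sufficiently large $n$. $\square$

## References

[AB] M. Ş. Ahunbay and M. Bichler. On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions. SODA 2025; arXiv:2401.01185.

[ACFS] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

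[AZL] M. Ş. Ahunbay, W. Zheng and T. Lin. Gradient dynamics in first-price auctions: iterative strategy elimination via cubic potentials. arXiv:2606.05108.

[BBW] S. Balseiro, O. Besbes and G. Weintraub. Repeated auctions with budgets in ad exchanges: approximations and design. *Management Science*, 2015.

[BDBAPS] J. Bürgermeister, J. Durmann, M. Bichler, M. Ş. Ahunbay, B. Pradelski and M. Scarsini. Simultaneous gradient learning in first-price auctions. arXiv:2610.38487.

[BEL] A. Blum, E. Even-Dar and K. Ligett. Routing without regret. PODC 2006.

[BHH] M. Bichler, P. Hierhager and J.-S. Höhener. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897.

[CL] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[DHLZ] X. Deng, X. Hu, T. Lin and W. Zheng. Nash convergence of mean-based learning algorithms in first-price auctions. arXiv:2110.03906.

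[FGLMS] Z. Feng, G. Guruganesh, C. Liaw, A. Mehta and A. Sethi. Convergence analysis of no-regret bidding algorithms in repeated auctions. AAAI 2021.

[FILRS] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden and V. Syrgkanis. The price of anarchy in large games. STOC 2016.

[FLN] M. Feldman, B. Lucier and N. Nisan. Correlated and coarse equilibria of single-item auctions. WINE 2016.

[HST] J. Hartline, V. Syrgkanis and É. Tardos. No-regret learning in Bayesian games. NeurIPS 2015.

[HZFOW] Y. Han, Z. Zhou, A. Flores, E. Ordentlich and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568.

[HZW] Y. Han, Z. Zhou and T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

[IJS] K. Iyer, R. Johari and M. Sundararajan. Mean field equilibria of dynamic auctions with learning. *Management Science*, 2014.

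[JL] Y. Jin and P. Lu. First price auction is $1-1/e^2$ efficient. FOCS 2022.

[KSS] R. Kumar, J. Schneider and B. Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. EC 2024.

[MW] P. Milgrom and R. Weber. A theory of auctions and competitive bidding. *Econometrica*, 1982.

[My] R. Myerson. Population uncertainty and Poisson games. *International Journal of Game Theory*, 1998.

[ST] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. STOC 2013.
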